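# Optimal shooting with finitely many bullets: an index theorem for ordered targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shooter Red has finitely many bullets to use on a collection of Blue targets. He may be killed in any engagement and may disengage at any time. The index theorems of Gittins and Nash require an unlimited supply of bullets. We prove an index theorem for every finite supply, for independent Blues which share one Markov law on a totally ordered state space and satisfy two monotonicity conditions. Red should engage the Blue in the highest state, and should disengage when that Blue would not be worth engaging on its own. The theorem covers stochastically monotone chains with nonnegative increasing returns, and a class of two-state hidden Markov targets. It solves the shoot-look-shoot problem for targets which differ only in their prior probabilities of being alive, whatever the errors of the looks and the risks to Red. In that problem, firing every bullet at the Blue most likely to be alive also stochastically minimises the number of surviving Blues. The paper concludes with examples which show the limits of these results.

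## 1 Introduction

In a multi-armed bandit problem one resource is allocated, period by period, among projects which change only while they receive it. Gittins and Jones (1974) showed that index policies are optimal when returns are discounted geometrically over an infinite horizon. Nash (1980) extended this to returns with a multiplicatively separable structure. No comparable theorem holds in general over a finite horizon. See Berry and Fristedt (1985). A finite horizon index solves the problem of one uncertain project against one known project (Bradt, Johnson and Karlin (1956)), but with several uncertain projects it is usually only a heuristic.

This matters for shooting problems, where the horizon is the supply of bullets. Glazebrook, Mitchell, Gaver and Jacobs (2004), hereafter GMGJ, used Nash's theorem to find optimal policies for a Red who may be killed by the Blues he engages. Glazebrook et al. (2007) also allowed Red to disengage. The optimality theorems of GMGJ assume infinitely many bullets. For a finite supply, their Section 7 asserts that index policies remain optimal when the indices can only decrease, and offers numerical evidence for other cases.

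The standard problem in which indices can increase is shoot-look-shoot with unreliable damage assessment. See Glazebrook and Washburn (2004) for a review. Manor and Kress (1997) proved the greedy policy optimal when a kill may go unreported but a reported kill is always genuine. There, every shot lowers the probability that its target is alive. Now consider a missile battery, as in Barkdoll et al. (2002), whose radar can err in both directions. A target which had been almost written off may become attractive again, and a shot is valuable for the information it brings as well as for the damage it does. With a few missiles left, one might expect the best target to depend on exactly how many remain.

We show that it does not, provided that the Blues are alike apart from their initial states. Our results are as follows.

- Theorem 1 gives the optimal targetting and disengagement rules for any number of Blues and bullets, when the Blues share one law on an ordered state space which satisfies two monotonicity conditions. Only a single-target calculation is required.
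- Theorem 4 applies this to stochastically monotone chains. It includes the classical finite horizon bandit with identical monotone arms and one known arm.
- Theorem 5 applies it to Blues with two hidden conditions, when Bayesian updating preserves the order of beliefs and one condition is preferable both in return and in return per unit of risk.
- Theorems 8 and 9 treat shoot-look-shoot with a common target value, kill probability, sensor and risk law. No restriction is placed on the sensor's errors. Without disengagement the greedy policy is optimal in the stochastic order, even for a team of Reds who fire one at a time.

We also show that the assertion of GMGJ about decreasing indices fails when risks differ, and we prove a corrected version.

The closest earlier results are of two kinds. Banks and Sundaram (1992), for arms of two types, and Krishnamurthy and Wahlberg (2009), for hidden Markov arms, obtain myopic optimality by showing that the Gittins index is monotone. That method needs an infinite horizon. Example 4 below shows that even optimality for every discount factor does not imply optimality for a finite horizon. Feldman (1962) solved a finite horizon problem with one good and one bad arm. Rodman (1978) extended his result to two many-armed models, and Chen, Lin and Zhang (2022) to general utilities for two arms.

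Our proof takes from Feldman the idea of interchanging two plays and showing inductively that a difference of values is monotone. The weighting in Section 4 corresponds to the unnormalised beliefs used by Rodman and by Chen, Lin and Zhang. In those papers the type of an arm never changes, and the player can neither be killed nor stop. Here all three are allowed. We know of no earlier proof of Theorem 4, or of Theorems 8 and 9 with errors in both directions, even in the absence of risk.

Section 2 presents the general model and proves the index theorem. Sections 3–5 each treat a particular model. Section 6 contains numerical examples and Section 7 discusses extensions.

## 2 A General Model

Red's decision problem is as follows.

(i) Each Blue has a state in a Borel set $\Omega\subseteq\mathbb R$, which summarises Red's knowledge of it. A *force* $x=(x_1,\dots,x_N)$ lists the states of the Blues present, and may be empty. A *leader* is a Blue whose state is largest.

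(ii) While Red is alive he may *engage* a Blue, which uses one bullet, or *disengage*, which ends the process. He must disengage when no bullets or no Blues remain.

(iii) An engagement with a Blue in state $y$ has one of three results. With probability $\theta(y)$ Red is killed. With probability $\kappa(y)$ Red survives and sees that the Blue is removed. With probability $P(y,S)$ both remain and the Blue's new state lies in $S\subseteq\Omega$. Thus $\theta(y)+\kappa(y)+P(y,\Omega)=1$. The other Blues do not change.

(iv) The engagement earns the expected return $R(y)$, where $R$ is bounded. Disengagement earns $M$. Nothing is earned after Red's death.

All data are Borel measurable. A discount factor $\beta$ is included by multiplying $P$ and $\kappa$ by $\beta$ and replacing $\theta$ by $1-\beta+\beta\theta$.

Write $\rho=R-M\theta$ for the return net of the risk of losing $M$, and $Pf(y)=\int P(y,dz)f(z)$. For a function $f$ of the force, put

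$$T_jf(x)=\int P(x_j,dz)\,f(x\text{ with }x_j\text{ replaced by }z)+\kappa(x_j)\,f(x\text{ without Blue }j).$$

Blues keep their labels when others are removed, so $T_iT_j=T_jT_i$ for $i\ne j$. Red's maximal expected return with $n$ bullets is $M+V_n(x)$, where $V_0=0$, $V_n(\emptyset)=0$ and

$$V_n(x)=\max\Big\{0,\ \max_jU_n^j(x)\Big\},\qquad U_n^j(x)=\rho(x_j)+T_jV_{n-1}(x).\tag{1}$$

For a force with one Blue we write $v_n$ and $q_n$ in place of $V_n$ and $U_n^1$. Hence

$$v_0=0,\qquad q_n=\rho+Pv_{n-1},\qquad v_n=\max(q_n,0).\tag{2}$$

Our conditions require monotonicity only after division by a weight, which we are free to choose.

**Conditions.** There is a nonincreasing function $Q:\Omega\to(0,\infty)$ for which the class

$$\mathcal K=\{f:\Omega\to\mathbb R\ \text{ bounded, with } f/Q\text{ nondecreasing}\}$$

has the following properties.

(C1) $\kappa\in\mathcal K$, and $Pf\in\mathcal K$ for every nonnegative $f\in\mathcal K$.

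(C2) $\rho\in\mathcal K$, and for each $u\in\Omega$ the functions $\rho(\cdot)-\rho(u)$ and $\rho(\cdot)\theta(u)-\rho(u)\theta(\cdot)$ belong to $\mathcal K$.

**Theorem 1** *Suppose that (C1) and (C2) hold. If Red has $n\ge1$ bullets and Blue $i$ is a leader of $x$, then*

$$V_n(x)=\max\{0,U_n^i(x)\},\qquad\text{and}\qquad V_n(x)>0\iff q_n(x_i)>0.\tag{3}$$

*Hence Red optimally engages a leader $i$ if $q_n(x_i)>0$, and otherwise disengages.*

To express this in index form, suppose that $\theta>0$. Let $X(t)$ be the state of a single Blue engaged continuously from $X(0)=y$, and put

$$G_n(y)=\sup_\tau\ \frac{E\sum_{t<\tau}R\{X(t)\}}{E\sum_{t<\tau}\theta\{X(t)\}}.\tag{4}$$

The supremum is over stopping times $1\le\tau\le n$ which stop no later than Red's death or the Blue's removal. This is Nash's index with $\tau$ limited by the supply of bullets. Since $q_n(y)=\sup_\tau E\sum_{t<\tau}\rho\{X(t)\}$, the test $q_n(x_i)>0$ is the same as $G_n(x_i)>M$.

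The proof uses two lemmas, neither of which needs (C1) or (C2). We write $(y,x)$ for the force obtained by adding to $x$ a Blue labelled $0$ in state $y$.

**Lemma 2** *For $n\ge1$,*

*(a) $V_{n-1}(x)\le V_n(x)$;*

*(b) $\max\{v_n(y),V_n(x)\}\le V_n(y,x)\le v_n(y)+V_n(x)$;*

*(c) $U_n^j(x)\le U_n^j(y,x)\le U_n^j(x)+v_{n-1}(y)$ for every Blue $j$ in $x$.*

**Proof** Red may ignore a bullet or a Blue. This gives (a) and the first inequality in (b). Statement (b) is trivial for $n=0$. Suppose that it holds for $n-1$. Applying $T_j$, which has total mass at most one, gives (c). From (a) we then have $U_n^j(y,x)\le V_n(x)+v_n(y)$. Similarly,

$$U_n^0(y,x)\le\rho(y)+Pv_{n-1}(y)+V_{n-1}(x)\le v_n(y)+V_n(x).$$

The second inequality in (b) now follows from (1). □

Let $x$ be nonempty, let $i$ be a leader of $x$ and put $u=x_i$. Define

$$L_n^0(y|x)=V_n(y,x)-U_n^0(y,x),\qquad L_n^*(y|x)=V_n(y,x)-U_n^i(y,x),$$

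$$D_n(y|x)=U_n^0(y,x)-U_n^i(y,x).$$

Thus $L_n^0\ge0$ is the loss from engaging the added Blue first, and $L_n^*\ge0$ is the loss from engaging the leader of the others first. We also use $L_n^0$ when $x$ is empty. Blues in the same state are interchangeable, so the choice of leader is immaterial and

$$D_n(u|x)=0.\tag{5}$$

**Lemma 3** *We have $D_1(y|x)=\rho(y)-\rho(u)$ and, for $n\ge2$,*

$$\begin{aligned}D_n(y|x)={}&\rho(y)\theta(u)-\rho(u)\theta(y)+P\{L_{n-1}^*(\cdot|x)\}(y)\\&+\kappa(y)\{V_{n-1}(x)-U_{n-1}^i(x)\}-T_i\{L_{n-1}^0(y|\cdot)\}(x).\end{aligned}\tag{6}$$

**Proof** The case $n=1$ is immediate. For $n\ge2$, write $V_{n-1}=U_{n-1}^i+(V_{n-1}-U_{n-1}^i)$ in the definition of $U_n^0$. At the force $(y,x)$ this gives

$$U_n^0=\rho(y)+\{1-\theta(y)\}\rho(u)+T_0T_iV_{n-2}+T_0(V_{n-1}-U_{n-1}^i).$$

In the same way,

$$U_n^i=\rho(u)+\{1-\theta(u)\}\rho(y)+T_iT_0V_{n-2}+T_i(V_{n-1}-U_{n-1}^0).$$

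On subtraction the terms in $V_{n-2}$ cancel, leaving (6). □

**Proof of Theorem 1** The class $\mathcal K$ is closed under sums and nonnegative mixtures. With $f$ it contains $\max(f,0)$ and $\min(f,0)$. Moreover,

$$f\in\mathcal K,\quad f(u)\le0,\quad y\le u\quad\Longrightarrow\quad f(y)\le0.\tag{7}$$

Induction in (2) shows that $q_n$ and $v_n$ belong to $\mathcal K$. If $q_n(x_i)\le0$ for a leader $i$, then (7) gives $v_n(x_j)=0$ for all $j$, and repeated use of Lemma 2(b) gives $V_n(x)=0$. If $q_n(x_i)>0$, then $V_n(x)\ge v_n(x_i)>0$. This proves the second assertion in (3).

For the first assertion we prove the following three statements, for all forces, by induction on $n$.

$(A_n)$ $D_n(\cdot|x)\in\mathcal K$ for nonempty $x$.

$(B_n)$ In a nonempty force, every leader attains $\max_jU_n^j$.

$(C_n)$ $-L_n^0(\cdot|x)\in\mathcal K$ for all $x$, and $L_n^*(\cdot|x)\in\mathcal K$ for nonempty $x$.

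Statement $(A_1)$ follows from (C2).

*$(A_n)$ implies $(B_n)$.* By (5) and (7), $D_n(y|x)\le0$ whenever $y\le u$. Given a force with leader $i$, regard any other Blue $j$ as the added Blue. We obtain $U_n^j\le U_n^i$.

*$(A_n)$ and $(B_n)$ imply $(C_n)$.* For nonempty $x$, one of Blues $0$ and $i$ leads $(y,x)$. Hence

$$V_n(y,x)=\max\{0,\ U_n^0(y,x),\ U_n^i(y,x)\}.\tag{8}$$

Suppose first that $V_n(x)>0$. Then $V_n(y,x)>0$ for all $y$, so the zero may be omitted from (8). It follows that $L_n^*=\max(D_n,0)$ and $-L_n^0=\min(D_n,0)$, both of which belong to $\mathcal K$.

Suppose instead that $V_n(x)=0$, which includes the case of empty $x$. By Lemma 2, $V_{n-1}(x)=0$ and $V_m(y,x)=v_m(y)$ for $m=n-1,n$ and all $y$. Therefore $U_n^0(y,x)=q_n(y)$, and

$$-L_n^0(\cdot|x)=\min(q_n,0)\in\mathcal K.$$

It remains to treat $L_n^*$ when $x$ is nonempty. Put $c=-U_n^i(x)\ge0$. By Lemma 2(a) and (c),

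$$c\ \le\ c+v_n(y)-v_{n-1}(y)\ \le\ L_n^*(y|x)\ \le\ c+v_n(y).\tag{9}$$

Take $y<y'$. If $v_n(y)=0$, then (9) and the fact that $Q$ is nonincreasing give

$$\frac{L_n^*(y|x)}{Q(y)}=\frac c{Q(y)}\le\frac c{Q(y')}\le\frac{L_n^*(y'|x)}{Q(y')}.$$

If $v_n(y)>0$, then also $v_n(y')>0$. The zero may then be omitted from (8) at both points, so $L_n^*=\max(D_n,0)$ at both. The same inequality between the outer terms now follows from $(A_n)$. Hence $L_n^*(\cdot|x)\in\mathcal K$.

*$(C_n)$ implies $(A_{n+1})$.* Consider (6) with $n+1$ in place of $n$, as a function of $y$. The expression $\rho(y)\theta(u)-\rho(u)\theta(y)$ belongs to $\mathcal K$ by (C2). The term in $P$ belongs to $\mathcal K$ by (C1), since $L_n^*$ is a nonnegative member of $\mathcal K$. The next term is a nonnegative multiple of $\kappa$. The last is a nonnegative mixture of the functions $-L_n^0(\cdot|x')$, with weights which do not depend on $y$. The sum therefore belongs to $\mathcal K$.

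This completes the induction, and $(B_n)$ gives the first assertion in (3). □

### Comments

(a) If $M=0$ and $R\ge0$, then $U_n^j\ge0$ and Red need never disengage voluntarily. The rule "always engage a leader" is then optimal for every $n$ simultaneously.

(b) In general the supply of bullets affects only the decision to stop. Since $q_n$ is nondecreasing in $n$, the set of states in which a leader is worth engaging shrinks as bullets are used. This set does not depend on the number or states of the other Blues.

## 3 Model 1 - Red observes the state of each Blue

Suppose that each Blue can yield returns repeatedly, and that its observed state measures how favourable a target it currently presents. An engagement may move the state in either direction. We take $\kappa=0$. A Blue which is finished with can be represented by an absorbing lowest state.

Call $S\subseteq\Omega$ an *upper set* if it contains every state above any of its members. We say that $P$ is *stochastically monotone* if $P(y,S)$ is nondecreasing in $y$ for every upper set $S$. The choice $S=\Omega$ shows that $\theta$ is then nonincreasing.

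**Theorem 4** *Suppose that $\kappa=0$, $P$ is stochastically monotone, $R$ is nondecreasing and $M\ge0$. Suppose also that either $R\ge0$ or $\theta$ is constant. Then the conclusions of Theorem 1 hold.*

**Proof** Take $Q=1$. A nonnegative nondecreasing function is a mixture of indicators of upper sets, which gives (C1). The function $\rho=R-M\theta$ is nondecreasing, and hence so is $\rho(\cdot)-\rho(u)$. Finally,

$$\rho(y)\theta(u)-\rho(u)\theta(y)=R(y)\theta(u)-R(u)\theta(y)$$

is nondecreasing in $y$ under either alternative. Hence (C2) holds. □

### Comments

(a) If $R\ge0$ and $\theta>0$, then $\{G_n>M\}$ is an upper set for every $M\ge0$. Hence $G_n$ is nondecreasing, and the optimal policy always engages a Blue of largest index (4).

(b) Consider a classical bandit with horizon $n$ and discount factor $\beta\in(0,1]$. Let $N$ arms follow one stochastically monotone chain with a bounded nondecreasing reward, and let one further arm pay a known amount $\lambda$. Subtract $\lambda$ from all rewards and take $\theta=1-\beta$ and $M=0$. A play of the known arm followed by optimal continuation is worth $\beta V_{n-1}\le V_n$, so the option of using that arm temporarily adds nothing to (1). Theorem 4 therefore solves the problem. One plays the arm in the highest state until $q_m\le0$ at that state, where $m$ plays remain, and the known arm thereafter.

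## 4 Model 2 - Each Blue has two hidden conditions

Now each Blue is in a hidden condition $0$ or $1$, independently of the others. An engagement with a Blue in condition $a$ has expected return $R_a$. It kills Red with probability $\theta_a$, and with probability $\kappa_a$ Red survives and sees the Blue removed. Otherwise Red receives a report $\delta$ from a finite set. We write $m_{ab}^\delta$ for the probability that both remain, the report is $\delta$ and the Blue's new condition is $b$.

The state of a Blue is the posterior probability $y$ of condition $1$. The posteriors remain independent. The functions $R,\theta,\kappa$ and $\rho$ are affine in $y$, and we put $\rho_a=R_a-M\theta_a$.

The posterior process need not be stochastically monotone. For example, condition $1$ may be the more dangerous one. This is where the weight $Q$ is needed.

**Theorem 5** *Suppose that*

$$m_{00}^\delta m_{11}^\delta\ \ge\ m_{01}^\delta m_{10}^\delta\quad\text{for every }\delta,\tag{10}$$

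*and that*

$$\rho_1>0,\qquad\rho_1\ge\rho_0,\qquad\rho_1\theta_0\ge\rho_0\theta_1.\tag{11}$$

*Then the conclusions of Theorem 1 hold.*

Call the model *regular* if $m_{a0}^\delta=0$ implies $m_{a1}^\delta=0$, for all $a$ and $\delta$. In a regular model a posterior below one remains below one. We may therefore take

$$\Omega=[0,1),\qquad Q(y)=1-y.$$

Write $P=\sum_\delta P_\delta$, where $P_\delta$ is the contribution of report $\delta$.

**Lemma 6** *In a regular model satisfying (10), $P_\delta f\in\mathcal K$ for every $\delta$ and every nonnegative $f\in\mathcal K$. An affine function belongs to $\mathcal K$ if its value at $y=1$ is nonnegative.*

**Proof** Put $z=y/(1-y)$, and write $f(y)=(1-y)g(z)$, where $g$ is nonnegative and nondecreasing. Omit the superscript $\delta$. The probabilities of report $\delta$ together with new condition $0$, and together with new condition $1$, are respectively

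$$(1-y)(m_{00}+zm_{10})\quad\text{and}\quad(1-y)(m_{01}+zm_{11}).$$

Bayes' Theorem gives

$$\frac{P_\delta f(y)}{1-y}=(m_{00}+zm_{10})\ g\!\left(\frac{m_{01}+zm_{11}}{m_{00}+zm_{10}}\right).\tag{12}$$

If the first factor vanishes, the report has probability zero by regularity and we read (12) as zero. The first factor is nondecreasing in $z$. By (10), so is the argument of $g$ wherever it is defined. Both factors are nonnegative, so their product is nondecreasing.

For the last statement, $f(y)=(1-y)f_0+yf_1$ gives $f(y)/Q(y)=f_0+zf_1$. □

**Proof of Theorem 5** Suppose first that the model is regular and all $x_j<1$. Lemma 6 gives (C1). The three functions in (C2) are affine, with values at $y=1$ equal to

$$\rho_1,\qquad(1-u)(\rho_1-\rho_0),\qquad(1-u)(\rho_1\theta_0-\rho_0\theta_1).$$

These are nonnegative by (11), and so Theorem 1 applies.

In the general case take $0<\epsilon<1$ and make the replacements

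$$m_{a0}^\delta\to m_{a0}^\delta+\epsilon m_{a1}^\delta,\qquad m_{a1}^\delta\to(1-\epsilon)m_{a1}^\delta,\qquad x_j\to(1-\epsilon)x_j.\tag{13}$$

The new model is regular and has the same leaders and the same $\rho_a,\theta_a,\kappa_a$. The difference between the two sides of (10) is multiplied by $1-\epsilon$.

Each of $V_n$, $U_n^j$ and $q_n$ is a maximum over finitely many decision trees, whose returns are polynomials in the data. These quantities are therefore continuous as $\epsilon\to0$. The first assertion in (3) passes to the limit, as does the monotonicity of $q_n(y)/(1-y)$ on $[0,1)$. Since also $q_n(1)\ge\rho_1>0$, the set $\{q_n>0\}$ is an upper set of $[0,1]$. The second assertion in (3) follows from Lemma 2(b) as before. □

In the Bayesian model of GMGJ (their Section 3) each Blue has a fixed unknown type, and kills are seen without error. With two types this is the present model, with one report and $m_{01}=m_{10}=0$. Take $M=0$, absorb discounting into $\theta_a$, and suppose that $R_a,\theta_a>0$. Here $R_a$ is the value of a kill multiplied by the kill probability.

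**Corollary 7** *In this two-type model, label the types so that $R_1/\theta_1\ge R_0/\theta_0$. Engaging the surviving Blue most likely to be of type 1 is optimal for every supply of bullets and all independent priors if and only if $R_1\ge R_0$.*

**Proof** Sufficiency follows from Theorem 5. If $R_1<R_0$, the rule is not optimal with one bullet and two Blues whose probabilities differ. □

### Comments

(a) In Corollary 7 it is irrelevant whether inconclusive engagements raise or lower the index. What matters is that return and return per unit of risk rank the two types in the same way.

(b) Condition (10) permits movement in both directions. Suppose that $m_{ab}^\delta=s_a\,p_{ab}\,\phi_b(\delta)$, where $s_a=1-\theta_a-\kappa_a$, $(p_{ab})$ is a transition matrix and $\phi_b$ is the law of the report. Then (10) holds for every sensor whenever $p_{11}\ge p_{01}$.

## 5 Model 3 - 'Shoot-look-shoot' with an unreliable look

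In Model 2, let condition $1$ mean alive and condition $0$ mean dead. A shot kills a live Blue with probability $r$. A kill is worth $W\ge0$, a bullet costs $c\ge0$ and $M\ge0$. Thus $R_1=Wr-c$ and $R_0=-c$. The risks $\theta_0$ and $\theta_1$ are arbitrary, and $\kappa_0=\kappa_1=0$.

The report may depend in any way on the Blue's condition before and after the shot. It may miss a kill, announce a false one, or register an explosion only at the moment of the kill. The only structural assumption is that dead Blues stay dead, so that

$$m_{01}^\delta=0\quad\text{for every }\delta.\tag{14}$$

The Blues share all these parameters but may have different prior probabilities of being alive. This includes the shoot-look-shoot model of GMGJ with one Blue type. Call a choice of target *greedy* if that Blue has the largest current probability of being alive.

**Theorem 8** *In Model 3, with $n$ bullets remaining, Red optimally makes a greedy choice if $q_n(\max_jx_j)>0$, and otherwise disengages. If $c=M=0$, it is optimal to fire greedily until Red is killed or has no bullets.*

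**Proof** Condition (10) follows from (14), and $\rho_0=-c-M\theta_0\le0$. If $\rho_1\le0$, then $\rho\le0$ and $q_n\le0$ everywhere, and immediate disengagement is optimal. If $\rho_1>0$, then (11) holds and Theorem 5 applies. When $c=M=0$ we have $U_n^j\ge0$, so continuing is never worse than disengaging. □

Red may care about more than the mean number of kills. For instance, he may wish to maximise the probability that no Blue survives. We treat all such objectives at once, and allow a team of $L\ge1$ identical Reds.

The Reds share $n$ bullets and all reports, and fire one at a time. Each report now also records whether the Red who fired was killed. We let $m_{ab}^\delta$ range over reports of both kinds. We retain (14), and now

$$\sum_\delta m_{00}^\delta=1,\qquad\sum_\delta m_{10}^\delta=r,\qquad\sum_\delta m_{11}^\delta=1-r.$$

Firing continues until no bullets or no Reds remain. Let $Z$ be the number of Blues then alive.

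**Theorem 9** *In this team version of Model 3, for all $N$, $n$, $L$ and independent priors, the greedy policy maximises $P(Z\le k)$ for every $k$ simultaneously.*

**Proof** We may assume that $N\ge2$. Let $f$ be nonincreasing on $\{0,\dots,N\}$, and put $g(s)=f(s)-f(s+1)\ge0$. It suffices to show that the greedy policy maximises $Ef(Z)$. A shot at Blue $j$ increases $f(\text{number alive})$ by the expected amount

$$w_j(x)=r\,x_j\,Eg(S_j),$$

where $S_j$ is the number of the other Blues alive under the current posterior. We therefore maximise the expected sum of these returns.

Include the number $l$ of surviving Reds in the state. Write $l(\delta)$ for this number after report $\delta$, and let $T_j$ update both $l$ and $x_j$. Set all returns and values equal to zero when no Reds remain. Then

$$U_n^j=w_j+T_jV_{n-1},\qquad V_n=\max_jU_n^j.$$

The effect of two engagements on $l$ depends only on their total number of losses, so again $T_iT_jV_{n-2}=T_jT_iV_{n-2}$. Define $D_{n,l}(y|x)$ as before. Equation (5) still holds by symmetry.

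Suppose first that the model is regular and all posteriors are below one, and use $Q(y)=1-y$. Let $S$ be the number alive among the Blues other than $0$ and $i$. Put $\alpha=Eg(S)$ and $\alpha'=Eg(S+1)$. Neither depends on $y$ or $u$, and

$$w_0=ry\{(1-u)\alpha+u\alpha'\},\qquad w_i=ru\{(1-y)\alpha+y\alpha'\}.$$

For $l\ge1$ it follows that $D_{1,l}(y|x)=r\alpha(y-u)$, which belongs to $\mathcal K$ by Lemma 6.

Let $\sigma_{ab}$ be the sum of $m_{ab}^\delta$ over the reports with $l(\delta)\ge1$. Since $\sigma_{01}=0$,

$$T_0w_i=ru\big[\{(1-y)\sigma_{00}+y\sigma_{10}\}\alpha+y\sigma_{11}\alpha'\big],$$

and $T_iw_0$ is obtained by interchanging $y$ and $u$. The terms in $yu$ cancel on subtraction, so

$$w_0+T_0w_i-w_i-T_iw_0=r\alpha(1-\sigma_{00})(y-u).$$

Now suppose that $D_{n-1,l}(\cdot|x)\in\mathcal K$ for all $l$ and $x$. By (5) and (7), a leader is optimal with $n-1$ bullets. Hence $L_{n-1}^*=\max(D_{n-1},0)$ and $-L_{n-1}^0=\min(D_{n-1},0)$. The calculation in Lemma 3 gives, for $l\ge1$,

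$$\begin{aligned}D_{n,l}(y|x)={}&r\alpha(1-\sigma_{00})(y-u)+\sum_\delta P_\delta\big[\max\{D_{n-1,l(\delta)}(\cdot|x),0\}\big](y)\\&+T_i\big[\min\{D_{n-1,\cdot}(y|\cdot),0\}\big](l,x).\end{aligned}$$

The first term and each summand belong to $\mathcal K$ by Lemma 6. The last term is a nonnegative mixture of members of $\mathcal K$. Hence $D_{n,l}(\cdot|x)\in\mathcal K$, and by induction a leader is optimal for every $n$.

Finally, the replacements (13) turn any instance into a regular one which still satisfies (14), with kill probability $r+\epsilon(1-r)$. The equality $V_n=U_n^i$ for a leader $i$ passes to the limit as in Theorem 5. □

### Comments

(a) These problems need not be deteriorating. Take $r=1/2$ and no risk, and let each report of "alive" or "dead" be wrong with probability $0.1$. A Blue which is alive with probability $0.1$, and is then shot at and reported alive, has posterior probability $9/28$ of being alive.

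(b) The greedy choice remains optimal however much more dangerous live Blues are than dead ones. The risks affect the choice of target only through Bayes' Theorem.

(c) Stopping early cannot reduce $Z$, so the greedy policy in Theorem 9 also dominates every policy which disengages.

## 6 Numerical Examples

The following examples show why restrictions are needed. Each has two Blues and $M=0$. Table 1 gives exact undiscounted returns.

**Example 1 (decreasing indices).** In the Bayesian model of GMGJ take two types, whose value, kill probability and risk are $(1,0.9,0.1)$ and $(4,0.5,0.5)$. An engagement is inconclusive with probability $0.09$ for the first type and $0.25$ for the second. Each inconclusive engagement therefore lowers the probability $y$ of the first type. The one-step index

$$H(y)=\frac{2-1.1y}{0.5-0.4y}$$

is increasing in $y$, so it decreases with each such engagement and equals Nash's index. Give Blues 1 and 2 the priors $0.9$ and $0.1$. Their indices are approximately $7.21$ and $4.11$, so the index policy chooses Blue 1. With one bullet, Blue 2 is strictly better. This contradicts the assertion in Section 7(a) of GMGJ.

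**Example 2 (unequal values).** Take $r=1/2$, perfect looks and no risk. Blue 1 has value $9$ and is certainly alive. Blue 2 has value $20$ and is alive with probability $0.4$. This is also a model with a common law and three hidden conditions, namely dead, alive with value $9$ and alive with value $20$.

**Example 3 (unequal sensors).** Take $r=1/2$, unit values and no risk. Blue 1 is alive with probability $0.9$ and gives no information. Blue 2 is alive with probability $0.8$ and is seen perfectly after each shot.

**Example 4 (one index order for all discount factors).** There is no risk. The first engagement with either Blue earns nothing, and with probability $1/2$ that Blue escapes. Otherwise Blue 1 is killed by exactly one further shot and Blue 2 by exactly two. Each kill earns $1$. Under discount factor $\beta$, the Gittins indices for one shot to go, two shots to go, Blue 1 initially and Blue 2 initially are

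$$1\ >\ \frac\beta{1+\beta}\ >\ \frac\beta{2+\beta}\ >\ \frac{\beta^2}{2+\beta+\beta^2}.$$

One priority policy is thus optimal over the infinite horizon for every $\beta\in(0,1)$. It begins with Blue 1, which is the wrong choice with three bullets.

| Example | Bullets | Blue 1 first | Blue 2 first |
|---|---|---|---|
| 1 | 1 | 1.01 | **1.89** |
| 2 | 1 | **4.50** | 4.00 |
| 2 | 2 | 8.75 | **9.60** |
| 3 | 1 | **0.45** | 0.40 |
| 3 | 2 | 0.85 | **0.87** |
| 4 | 2 | **0.50** | 0 |
| 4 | 3 | 0.50 | **0.75** |

Table 1: Red's expected return for each first target, with optimal play thereafter.

In Examples 2–4 the best first target changes with the supply of bullets. In particular, neither the common value nor the common sensor can be dropped from Theorem 8.

## 7 Extensions and comments

(a) Suppose that $M=0$ and $R\ge0$ in any of Theorems 1, 4, 5 and 8. Let the return from the $t$-th engagement be weighted by $b_t$, where $b_1\ge b_2\ge\dots$ and $b_t\to0$. The weighted total is the sum over $n$ of $b_n-b_{n+1}$ times the return from the first $n$ engagements. Always engaging a leader maximises the expectation of every term. It is therefore optimal under any such discounting, and when the conflict ends without warning at an independent, finite random time.

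(b) The assertion about decreasing indices can be repaired by requiring the returns to be ordered in the same way as the indices. Blues with different laws are covered here by giving them disjoint sets of states.

**Proposition 10** *Let $M=0$ and $R\ge0$, and suppose that an engagement never raises a Blue's state. If $R(y)\le R(u)$ and $R(y)\theta(u)\le R(u)\theta(y)$ whenever $y\le u$, then always engaging a leader is optimal for every supply of bullets.*

**Proof** Since $R\ge0$, disengagement may be ignored. The claim is clear for $n=1$. Suppose that it holds for $n-1$, and consider (6) with $y\le u$. Blue $i$ is still a leader after any engagement with Blue $0$, so the terms in $P$ and $\kappa$ vanish. The remaining terms are nonpositive. Hence $D_n(y|x)\le0$. □

(c) We do not know whether Theorem 5 remains true without (10). Our argument also relies on Blues staying fixed while not under fire, since this is what allows two engagements to be interchanged in Lemma 3. It does not address Blues which redeploy between engagements.
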